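# The Exact Detection Boundary of SigClust with Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** SigClust with multidimensional scaling (MDS) tests a single Gaussian against a two-component mixture from pairwise distances alone. Shen, Bhamidi, and Liu proved it consistent when the signal-to-noise ratio (SNR) grows faster than both $\log n$ and $d/n$, where $n$ is the sample size and $d$ the dimension. We show that $\mathrm{SNR}\ge(1+\varepsilon)(1+\sqrt{d/n})$ suffices in every dimension, provided $n^{1/4}\varepsilon\to\infty$. For $d\ge4n$, this condition is also necessary for the existence of any uniformly consistent test when the covariance is unknown, even a test that sees the original data. In this range MDS-based SigClust therefore attains the minimax boundary, including its constant and the order of the second term. The power result follows from finite-sample bounds that hold for every covariance matrix and do not involve the ambient dimension.

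**Keywords:** Cluster index; Gaussian mixture; Minimax testing; Phase transition; Unknown covariance

## 1. Introduction

A clustering algorithm returns groups whether or not the population contains any, so its output calls for a significance test. SigClust (Liu et al. 2008) compares the 2-means cluster index of the data with its distribution under a fitted Gaussian. Chakravarti, Balakrishnan, and Wasserman (2019) studied its power in fixed dimension. In high dimension the null covariance is hard to fit, and Shen, Bhamidi, and Liu (2024) avoided this step by applying the test to an MDS embedding.

For the mixture $\frac12N(\mu,\Sigma)+\frac12N(-\mu,\Sigma)$, let $\mathrm{SNR}=\|\mu\|^2/\lambda_{\max}(\Sigma)$. The main results of Shen, Bhamidi, and Liu (2024, Theorems 3.5 and 3.6) state that the $p$-value from one MDS coordinate tends to zero if
$$\mathrm{SNR}/\max(\log n,\ d/n)\to\infty. \tag{1}$$
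Their argument recovers every label, building on Little, Xie, and Sun (2022). Zeng et al. (2026) survey this line of work.

Weaker conditions are known for recovering most labels. Cai and Zhang (2018), Ndaoud (2022), and Abbe, Fan, and Wang (2022) obtain vanishing error under conditions that, for isotropic noise, amount to $\mathrm{SNR}/(1+\sqrt{d/n})\to\infty$. Sharp constants for detection are available when the noise covariance is known (Banks et al. 2018; Perry et al. 2018). With an unknown covariance the problem is different, because a single Gaussian can also produce an outlying eigenvalue. The closest work here is Verzelen and Arias-Castro (2017). They determine detection rates up to constants when $d=o(n)$ or the mean difference is sparse, and give lower bounds for $d\gg n$ in terms of another signal-to-noise ratio.

This article determines the boundary for unknown covariance. For $d\ge4n$ and any positive sequence $s_n$, we prove that the following are equivalent:

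1. MDS-based SigClust is uniformly consistent over mixtures with $\mathrm{SNR}\ge s_n$.
2. Some test is uniformly consistent over these mixtures.
3. $n^{1/4}\{s_n/(1+\sqrt{d/n})-1\}\to\infty$.

The third statement implies the first for every $d$. We also give a threshold adapted to each covariance matrix.

The value $1+\sqrt{d/n}$ is familiar from the spectral transition of Baik, Ben Arous, and Péché (2005) and Paul (2007). Its form for general spectra in proportional dimension appears in Bai and Yao (2012). Han (2022) and Bandeira et al. (2024) give nonasymptotic results on such transitions. When $d\asymp n$ and $\Sigma=I$, the general bound in the latter paper has relative error $n^{-1/4}$ up to logarithms. We need error $n^{-1/2}$ uniformly over $\Sigma$ and $d$, and prove this directly.

Our lower bound compares an average over the cube with an average over the sphere through the second moment of their ratio. Du and Huang (2026) used this idea for the critical Sherrington–Kirkpatrick model, and Cheng et al. (2026) extended it to a critical window. Here the matrices are Wishart with an unbounded aspect ratio, and the comparison must reach a distance $n^{-1/4}$ above the spectral transition.

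Section 2 describes the problem and the test. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $J=I_n-\mathbf1\mathbf1^T/n$. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $n\ge6$, and all parameters may depend on $n$.

### 2.2. Problem Formulation

The rows of $X\in\mathbb R^{n\times d}$ are
$$x_i=\ell_i\mu+\Sigma^{1/2}z_i,$$
where the $\ell_i$ are uniform signs, the $z_i$ are $N(0,I_d)$, and all are independent. The unknown matrix $\Sigma\ne0$ has eigenvalues $\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_d\ge0$. We test $H_0:\mu=0$ against $H_1:\mu\ne0$.

A test has level $\alpha$ if its Type I error is at most $\alpha$ for every $\Sigma$. Let $\Theta(s)=\{(\mu,\Sigma):\mathrm{SNR}\ge s\}$. A sequence of tests is *uniformly consistent* over $\Theta(s_n)$ if its largest Type I error and its largest Type II error over $\Theta(s_n)$ both tend to zero.

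The covariance of an observation is $\Gamma=\Sigma+\mu\mu^T$. Let $T>\lambda_{\max}$ be the unique solution of
$$\sum_{j=1}^d\frac{\lambda_j^2}{(T-\lambda_j)^2}=n.$$
Bounding the denominators gives
$$\|\Sigma\|_F/\sqrt n\le T\le\lambda_{\max}+\|\Sigma\|_F/\sqrt n\le\lambda_{\max}(1+\sqrt{d/n}). \tag{2}$$

### 2.3. MDS-based SigClust

As in the theorems of Shen, Bhamidi, and Liu (2024), we use one coordinate of classical MDS with Euclidean distances. This coordinate is a multiple of a leading unit eigenvector $\tilde p$ of $JXX^TJ$. To settle signs and ties, take $\tilde p$ uniform among the leading unit eigenvectors.

For $y\in\mathbb R^n$, the cluster index $CI(y)$ is the smallest within-group sum of squares over splits into two groups, divided by $\|Jy\|^2$. It is invariant to location and scale. The $p$-value is therefore
$$\mathrm{pv}=\mathbb P\{CI(g)\le CI(\tilde p)\mid\tilde p\},$$
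where $g\sim N(0,I_n)$ is independent of the data. Remark 2 covers the Monte Carlo versions.

## 3. Theoretical Properties

Let $S(y)=\sqrt{1-CI(y)}$. Let $\rho=|\tilde p^TJ\ell|/\|J\ell\|$ be the absolute correlation between the MDS coordinate and the labels, with $\rho=0$ if $J\ell=0$. The first lemma shows that a small correlation is enough for the test.

**Lemma 3.1.** For every $x>0$:

(a) $\mathbb P\{S(g)\ge\sqrt{2/\pi}+x\}\le Ce^{-cnx^2}$.

(b) $\mathbb P\{S(\tilde p)\le\sqrt{2/\pi}+\rho^4/25-x\}\le C/(nx^2)$.

Moreover:

(c) If $n^{1/8}\rho\to0$ in probability, then $\mathrm{pv}$ converges in distribution to $U[0,1]$.

Under the null the test is exact. This is an instance of the classical invariance argument of Läuter (1996).

**Proposition 3.2.** Under $H_0$, $\mathrm{pv}\sim U[0,1]$ for every $n$, $d$, and $\Sigma$.

We next bound $\rho$ under the alternative. Put $\eta=\mu^T(TI-\Sigma)^{-1}\mu$.

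**Lemma 3.3.** Let $0<\varepsilon\le1/2$.

(a) If $\|\mu\|^2\ge(1+\varepsilon)T$, then $\mathbb P(\rho^2\le\varepsilon/8)\le C/(n\varepsilon^4)$.

(b) If $\|\Gamma\|\ge(1+\varepsilon)T$, then $\mathbb P(\rho^2\le\varepsilon^2/16)\le C/(n\varepsilon^4)$.

(c) If $\eta\le1-\varepsilon$, then $\mathbb P(\rho^2\ge t)\le C/(n\varepsilon^2t^2)$ for $0<t\le1$.

**Theorem 3.4 (Power for arbitrary covariance).** Let $0<\varepsilon\le1/2$, and let $d$ and $\Sigma$ be arbitrary.

(a) Suppose $\|\mu\|^2\ge(1+\varepsilon)T$, which holds in particular if $\|\mu\|^2\ge(1+\varepsilon)(\lambda_{\max}+\|\Sigma\|_F/\sqrt n)$. Then
$$\mathbb P\{\mathrm{pv}\le Ce^{-cn\varepsilon^4}\}\ge1-\frac{C}{n\varepsilon^4}.$$

(b) If only $\|\Gamma\|\ge(1+\varepsilon)T$, the same bound holds with $\varepsilon^8$ in place of $\varepsilon^4$.

(c) If $\eta\le1-\varepsilon$ and $n\varepsilon^4\to\infty$, then $\mathrm{pv}$ converges in distribution to $U[0,1]$.

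**Remark 1.** Suppose $\lambda_{\max}/T$ stays bounded away from one. Then parts (b) and (c) place the transition at $\eta=1$ for each individual sequence $(\mu,\Sigma)$. Indeed, let $\eta\ge1+\varepsilon$ and $\kappa=T+\varepsilon(T-\lambda_{\max})$. Since $\kappa-\lambda_j\le(1+\varepsilon)(T-\lambda_j)$, we have $\mu^T(\kappa I-\Sigma)^{-1}\mu\ge1$, and hence $\|\Gamma\|\ge\kappa$. For $\Sigma=I$ and $d/n$ bounded below, the transition is at $\mathrm{SNR}=\sqrt{d/n}$.

**Remark 2.** The consistency statements in (a) and (b) also hold for the percentile and fitted $p$-values of Shen, Bhamidi, and Liu (2024), with any number $N_{\rm sim}\ge2$ of simulations. See Section A.3.

The next theorem applies to all tests based on $X$, whatever their computational cost.

**Theorem 3.5 (Minimax lower bound).** Fix $H\ge0$ and $\alpha\in(0,1)$. Suppose $d\ge4n$ and $s_n\le(1+Hn^{-1/4})(1+\sqrt{d/n})$. Every sequence of level-$\alpha$ tests $\tau_n$ satisfies
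$$\limsup_{n\to\infty}\ \inf_{\Theta(s_n)}\mathbb E\tau_n\le\alpha+\sqrt{\alpha\,(e^{CH^4}-1)}.$$

Together, the two theorems give the main result.

**Theorem 3.6 (Exact detection boundary).** Write $s_n=(1+h_nn^{-1/4})(1+\sqrt{d/n})>0$.

(a) For any $d$, if $h_n\to\infty$, then $\mathrm{pv}\to0$ in probability uniformly over $\Theta(s_n)$. MDS-based SigClust at a suitable level $\alpha_n\to0$ is uniformly consistent.

(b) For $d\ge4n$, if $h_n\not\to\infty$, no sequence of tests is uniformly consistent over $\Theta(s_n)$. If $\limsup h_n\le0$, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$.

(c) For any $d\ge2$, if $h_n\to-\infty$, there are mixtures with $\mathrm{SNR}=s_n$ under which $\mathrm{pv}$ converges in distribution to $U[0,1]$.

For example, when $d=4n$, condition (1) requires $\mathrm{SNR}/\log n\to\infty$, whereas the boundary is $3$. When $d=n^2$, it requires $\mathrm{SNR}/n\to\infty$, whereas the boundary is $(1+o(1))\sqrt n$.

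## 4. Discussion

Rejecting a single Gaussian takes much less than recovering the labels. A correlation of larger order than $n^{-1/8}$ suffices, and the first MDS coordinate reaches it just above the spectral transition. For $d\ge4n$, neither further coordinates nor access to the original data can move the worst-case boundary.

Some lower bound on $d/n$ is needed in Theorem 3.5. For $d=o(n)$, the projection tests of Verzelen and Arias-Castro (2017) detect mixtures with vanishing SNR, although they are hard to compute. We have not optimized the constant $4$, and we do not determine the minimax constant when $d/n$ has a limit in $(0,4)$. Unequal mixture weights and non-Euclidean dissimilarities are also outside the present results.

## Appendix: Proofs

Symbols introduced in a subsection are local to it unless they are cited later.

### A.1. Proofs of Lemma 3.1 and Proposition 3.2

For a nonempty proper subset $I\subset\{1,\dots,n\}$, let $a_I=J\mathbf1_I/\|J\mathbf1_I\|$. The analysis of variance identity gives
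$$S(y)=\max_Ia_I^Ty/\|Jy\|. \tag{3}$$

*Proof of Proposition 3.2.* Under $H_0$, the law of $JX$ is invariant under orthogonal maps fixing $\mathbf1$. Thus $\tilde p$ is uniform on the unit sphere of $\mathbf1^\perp$, as is $Jg/\|Jg\|$. By (3), their common cluster index distribution has no atoms. ∎

*Proof of Lemma 3.1(a).* Let $F_n$ be the empirical distribution function of $g$ and $D=\int|F_n-\Phi|$. Then $\mathbb ED\le n^{-1/2}\int\sqrt{\Phi(1-\Phi)}\le Cn^{-1/2}$ and $|\bar g|\le D$. With $u=|I|/n$ and $z=\Phi^{-1}(1-u)$,
$$\sum_{i\in I}g_i\le nuz+\sum_i(g_i-z)_+\le n\phi(z)+nD.$$
Pólya's inequality $(2\Phi(z)-1)^2\le1-e^{-2z^2/\pi}$ gives $4u(1-u)\ge e^{-z^2}=2\pi\phi(z)^2$. Hence $a_I^Tg\le\sqrt{2n/\pi}+C\sqrt nD$ whenever $0.01\le u\le0.99$.

There are at most $2e^{0.06n}$ other sets, so the maximum over them has mean at most $\sqrt{0.12n}+C$. Both maxima are 1-Lipschitz in $g$ and have mean at most $\sqrt{2n/\pi}+C$. Gaussian concentration, applied to them and to $\|Jg\|$, proves the claim. ∎

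*Proof of (b).* We may discard the event $J\ell=0$, which has probability $2^{1-n}$. Let $e=J\ell/\|J\ell\|$, and let $\Pi$ project onto $\{\mathbf1,\ell\}^\perp$. Given $\ell$, the law of $JX$ is invariant under orthogonal maps fixing $\mathbf1$ and $\ell$. Up to sign, we may therefore write
$$\tilde p=\rho e+\sqrt{1-\rho^2}\,\Pi g/\|\Pi g\|, \tag{4}$$
where $g$ is standard Gaussian and independent of $(\rho,\ell)$.

Both $\|\sqrt ne-\ell\|$ and $\|\sqrt n\,\Pi g/\|\Pi g\|-g\|$ have bounded second moments. Given $(\rho,\ell)$, the variables $|\rho\ell_i+\sqrt{1-\rho^2}g_i|$ are independent, with variance at most one and mean $m(\rho)$, where $m(t)=\mathbb E|t+\sqrt{1-t^2}g_1|$. Therefore
$$\mathbb E\{\|\tilde p\|_1/\sqrt n-m(\rho)\}^2\le C/n. \tag{5}$$
Splitting the coordinates by sign gives $S(\tilde p)\ge\|\tilde p\|_1/\sqrt n$. Also $m(0)=\sqrt{2/\pi}$, and with $b=t/\sqrt{1-t^2}$,
$$m'(t)=2\Phi(b)-1-2b\phi(b)=2\int_0^by^2\phi(y)\,dy\ge\tfrac23\phi(1)t^3.$$
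Thus $m(\rho)\ge\sqrt{2/\pi}+\rho^4/25$. Apply Markov's inequality to (5). ∎

*Proof of (c).* Put $y_x=x\ell+g$. By (4), $\tilde p$ is proportional to $Jy_{\hat x}$, where
$$\hat x=\{\rho(1-\rho^2)^{-1/2}\|\Pi g\|-e^Tg\}/\|J\ell\|=o_P(n^{-1/8}).$$
Choose deterministic $x_n=o(n^{-1/8})$ with $\mathbb P(|\hat x|\le x_n)\to1$. The following estimates are uniform over $|x|\le x_n$.

Let $\mathbb P_n$ be the empirical law of the pairs $(\ell_i,g_i)$, and let $f_{x,b}=\min_{j=1,2}(x\ell_1+g_1-b_j)^2$. The empirical and population laws of $x\ell_i+g_i$ converge to $N(0,1)$ in quadratic Wasserstein distance. Their ordered 2-means centers therefore converge to the unique Gaussian optimum $b^0=(-\sqrt{2/\pi},\sqrt{2/\pi})$ (Pollard 1982).

Near $(0,b^0)$, the function $f_{x,b}$ is Lipschitz in $(x,b)$ with a square-integrable Lipschitz constant. The class is thus Donsker (van der Vaart 1998, Example 19.7). Asymptotic equicontinuity, applied at the empirical and population centers, gives
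$$\min_b\mathbb P_nf_{x,b}=\min_b\mathbb Ef_{x,b}+(\mathbb P_n-\mathbb E)f_{0,b^0}+o_P(n^{-1/2}).$$
The densities of $x\ell_1+g_1$ and $N(0,1+x^2)$ both equal $\phi(y)+x^2\phi''(y)/2+O(x^4e^{-y^2/4})$. Hence $\min_b\mathbb Ef_{x,b}=(1+x^2)(1-2/\pi)+O(x^4)$. The sample variance of $y_x$ is $1+x^2+(\mathbb P_n-\mathbb E)g_1^2+o_P(n^{-1/2})$. Dividing,
$$CI(y_x)=1-2/\pi+(\mathbb P_n-\mathbb E)\{f_{0,b^0}-(1-2/\pi)g_1^2\}+o_P(n^{-1/2}).$$
The function in braces is not constant. So $\sqrt n\{CI(\tilde p)-1+2/\pi\}$ and $\sqrt n\{CI(g)-1+2/\pi\}$ have the same nondegenerate normal limit, which proves (c). ∎

### A.2. Proof of Lemma 3.3

We compare the leading eigenvalue with a maximum in which the correlation is constrained. Reading correlations from perturbed eigenvalue problems is a standard device; see Bandeira et al. (2024, Theorem 2.9).

By the fourth moment of $\sum_i\ell_i$, the number $a=\|J\ell\|$ lies in $[\sqrt n-1,\sqrt n]$ with probability at least $1-3/n$. Condition on such an $\ell$. In an orthonormal basis of $\mathbf1^\perp$ beginning with $J\ell/a$, the centered data are
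$$M=ae_1\mu^T+Z\Sigma^{1/2},$$
where $Z$ is a standard Gaussian $(n-1)\times d$ matrix. For a closed set $U$ of unit vectors, let $\Lambda(U)=\max_{p\in U}\|M^Tp\|^2$. Let $\Lambda=\|M\|^2$ and $\kappa_0=\max(T,\|\Gamma\|)$.

By (2), $\|\Sigma\|_F\le\|\Gamma\|_F\le2\sqrt n\kappa_0$. The Gaussian Poincaré inequality and the standard bound $\mathbb E\|ZB\|^2\le C(n\|B\|^2+\|B\|_F^2)$ give
$$\operatorname{Var}\Lambda(U)\le4\mathbb E\|M\Sigma^{1/2}\|^2\le Cn\kappa_0^2. \tag{6}$$

For $\kappa>\lambda_{\max}$, define
$$\psi(\kappa)=n\kappa+\kappa\operatorname{tr}\Sigma(\kappa I-\Sigma)^{-1}=\operatorname{tr}\Sigma+n\kappa+\sum_j\frac{\lambda_j^2}{\kappa-\lambda_j}.$$
This function is convex with minimum at $T$. For $\kappa\ge T$ we have $\kappa-\lambda_j\ge(\kappa/T)(T-\lambda_j)$. Together with the definition of $T$, this gives
$$n(1-T^2/\kappa^2)\le\psi'(\kappa)\le n,\qquad\psi(\kappa)-\operatorname{tr}\Sigma\le2n\kappa. \tag{7}$$

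**Lemma A.1.** $\mathbb E\Lambda\ge\psi(\kappa_0)-C\sqrt n\kappa_0$.

*Proof.* Replace $ae_1$ by an independent $g\sim N(0,I_{n-1})$. The resulting matrix $M'$ has independent $N(0,\Gamma)$ rows. By rotation, $\Lambda'=\|M'\|^2$ has the law of $\Lambda$ with $a$ replaced by $\|g\|$. Comparing the two Gram matrices,
$$|\mathbb E\Lambda-\mathbb E\Lambda'|\le\|\mu\|^2\,\mathbb E\big|a^2-\|g\|^2\big|+2\,\mathbb E\big|a-\|g\|\big|\ \mathbb E\|Z\Sigma^{1/2}\mu\|\le C\sqrt n\kappa_0.$$
It suffices to bound $\mathbb E\Lambda'$.

Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\Gamma$, so that $\gamma_j\ge\lambda_j$. Then $G=M'M'^T=\sum_jv_jv_j^T$ with independent $v_j\sim N(0,\gamma_jI_{n-1})$. Let $\delta=C_0\sqrt n\kappa_0$, where $C_0\ge6$ is large enough that
$$\delta^2\ge4\mathbb E\|M'\Gamma^{1/2}\|^2\ge\operatorname{Var}\Lambda'.$$
Set $z=\mathbb E\Lambda'+4\delta$. Let $\vartheta$ equal one below $z-2\delta$, equal zero above $z-\delta$, and be linear in between. Chebyshev's inequality gives $\mathbb P(\Lambda'\ge z-2\delta)\le1/4$. Write $\bar{\mathbb E}$ for expectation weighted by $\vartheta(\Lambda')/\mathbb E\vartheta(\Lambda')$.

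On $\{\Lambda'\le z-\delta\}$, put
$$R=(zI-G)^{-1},\qquad R_j=(zI-G+v_jv_j^T)^{-1},\qquad\xi_j=v_j^TR_jv_j.$$
The Sherman–Morrison formula gives
$$0\le\xi_j<1,\qquad v_j^TRv_j=\frac{\xi_j}{1-\xi_j},\qquad R_jv_j=(1-\xi_j)Rv_j,\qquad\operatorname{tr}R-\operatorname{tr}R_j\le\frac{\xi_j}\delta.$$
If $p$ is a leading unit eigenvector of $G$, then almost everywhere
$$0\le(\nabla_{v_j}\Lambda')^TR_jv_j=\frac{2(1-\xi_j)(p^Tv_j)^2}{z-\Lambda'}\le2\min\{1,(p^Tv_j)^2/\delta\}.$$

Let $m=\bar{\mathbb E}\operatorname{tr}R$ and $\bar\xi_j=\bar{\mathbb E}\xi_j$. Since $R_j$ does not depend on $v_j$, Gaussian integration by parts in $v_j$ yields
$$(1+\gamma_j/\delta)\bar\xi_j\ge\gamma_jm-\beta_j,\qquad\beta_j=\gamma_j\frac{\mathbb E\{|\vartheta'(\Lambda')|(\nabla_{v_j}\Lambda')^TR_jv_j\}}{\mathbb E\vartheta(\Lambda')}.$$
The first bound in the minimum gives $\beta_j\le\gamma_j/\delta$. The second, with $\sum_j\gamma_j(p^Tv_j)^2\le\|M'\Gamma^{1/2}\|^2$, gives $\sum_j\beta_j\le1$. Consequently,
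$$\bar\xi_j\ge\gamma_j(m-2/\delta),\qquad\sum_j\bar\xi_j\ge m(\operatorname{tr}\Gamma-\|\Gamma\|_F^2/\delta)-1. \tag{8}$$

Now use the identity $z\operatorname{tr}R=n-1+\sum_j\xi_j/(1-\xi_j)$. Jensen's inequality and the second part of (8) give
$$z+\frac{\|\Gamma\|_F^2}\delta\ge\operatorname{tr}\Gamma+\frac1m\Big\{n-2+\sum_j\frac{\bar\xi_j^2}{1-\bar\xi_j}\Big\}. \tag{9}$$
The left side is at most $\mathbb E\Lambda'+C\sqrt n\kappa_0$. If $1/m\ge3\kappa_0$, the right side is at least $\psi(\kappa_0)$ by (7).

Otherwise, put $\kappa=1/(m-2/\delta)>0$. Then $1/(m\kappa)\ge1-n^{-1/2}$. By (8), $1>\bar\xi_j\ge\gamma_j/\kappa$. Hence $\kappa>\gamma_1$, which implies $\psi(\kappa)\ge\psi(\kappa_0)$. The right side of (9) is at least
$$\operatorname{tr}\Sigma+(1-Cn^{-1/2})\{\psi(\kappa_0)-\operatorname{tr}\Sigma\}.$$
Another use of (7) completes the proof. ∎

**Lemma A.2.** Let $-1<h\le1$, $0\le t\le1$, $U=\{p:\|p\|=1,\ hp_1^2\le ht\}$, and $\Gamma_h=\Sigma+\mu\mu^T/(1+h)$. If $\kappa\ge\max(T,\|\Gamma_h\|)$, then
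$$\mathbb E\Lambda(U)\le\psi(\kappa)+n\kappa ht+C\sqrt n\kappa.$$

*Proof.* We use the Chevet–Gordon comparison. For $p\in U$ and unit $u\in\mathbb R^d$, let $b=\Sigma^{1/2}u$ and
$$Y_{p,u}=ap_1\mu^Tu+\|b\|g^Tp+\zeta^Tb,$$
where $g,\zeta$ are independent standard Gaussian vectors. This process has the same mean as $p^TMu$. Its increment variances exceed those of $p^TMu$ by
$$(\|b\|-\|b'\|)^2+2(\|b\|\|b'\|-b^Tb')(1-p^Tp')\ge0.$$
The Sudakov–Fernique inequality gives $\mathbb E\sqrt{\Lambda(U)}\le\mathbb E\max Y_{p,u}$.

Put $K=\max(\sqrt n,\|g\|)\sqrt{1+ht}+|g_1|$ and $\kappa'=(1+n^{-1/2})\kappa$. Using $g^Tp\le|g_1|+\|g\|\sqrt{1-p_1^2}$ and then Cauchy–Schwarz twice,
$$Y_{p,u}\le K\sqrt{u^T\Gamma_hu}+\zeta^Tb\le\sqrt{\kappa'}\,\{K^2+\zeta^T\Sigma^{1/2}(\kappa'I-\Gamma_h)^{-1}\Sigma^{1/2}\zeta\}^{1/2}.$$
Here $\mathbb EK^2\le n(1+ht)+C\sqrt n$. By eigenvalue interlacing,
$$\operatorname{tr}\Sigma(\kappa'I-\Gamma_h)^{-1}\le\operatorname{tr}\Gamma_h(\kappa'I-\Gamma_h)^{-1}\le\sqrt n+\operatorname{tr}\Sigma(\kappa'I-\Sigma)^{-1}.$$
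Thus $(\mathbb E\sqrt{\Lambda(U)})^2\le\psi(\kappa')+n\kappa'ht+C\sqrt n\kappa$. Finally, $\psi(\kappa')\le\psi(\kappa)+\sqrt n\kappa$ by (7), and $\operatorname{Var}\sqrt{\Lambda(U)}\le\lambda_{\max}$ by the Poincaré inequality. ∎

*Proof of Lemma 3.3.* In cases (a) and (b), $\kappa_0=\|\Gamma\|\ge(1+\varepsilon)T$. Set $\kappa=\kappa_0/(1+\varepsilon/4)\ge(1+\varepsilon/2)T$. By (7),
$$\psi(\kappa_0)-\psi(\kappa)\ge n\kappa\varepsilon^2/8.$$
We choose $h$ so that $\|\Gamma_h\|\le\kappa$. In case (b), $h=1$ works, since $\|\Gamma_1\|\le(\kappa_0+\lambda_{\max})/2\le\kappa$.

In case (a), take $h=\varepsilon/2$ and $w=\mu/\sqrt{1+h}$. Then $\sigma=\|\Gamma_h\|\ge\|w\|^2>\lambda_{\max}$. Let $v$ be a leading unit eigenvector of $\Gamma_h$ and $b=(v^Tw)^2$. The inequality $\|\Sigma v\|^2\le\lambda_{\max}v^T\Sigma v$ reads
$$\sigma^2-2\sigma b+b\|w\|^2\le\lambda_{\max}(\sigma-b),$$
which implies $b\ge\sigma/2$. Hence $\kappa_0\ge v^T\Gamma v=\sigma+hb\ge(1+\varepsilon/4)\sigma$, as required.

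Apply Lemmas A.1 and A.2 with $t=\varepsilon^2/(16h)$ to obtain
$$\mathbb E\{\Lambda-\Lambda(U)\}\ge n\kappa\varepsilon^2/16-C\sqrt n\kappa.$$
On $\{\rho^2\le t\}$ we have $\Lambda=\Lambda(U)$. Chebyshev's inequality and (6) prove (a) and (b) when $n\varepsilon^4$ exceeds a large constant. Otherwise the claims are trivial.

In case (c), $\eta\le1-\varepsilon$ gives $\|\Gamma_{-\varepsilon}\|\le T$ and $\kappa_0=T$. Take $h=-\varepsilon$ and $\kappa=T$, so that $U=\{p_1^2\ge t\}$. Then $\mathbb E\{\Lambda-\Lambda(U)\}\ge nT\varepsilon t-C\sqrt nT$, and the same argument applies. ∎

### A.3. Proofs of Theorem 3.4 and Remark 2

In case (a), Lemmas 3.3(a) and 3.1(b) give $S(\tilde p)\ge\sqrt{2/\pi}+\varepsilon^2/3200$ with probability at least $1-C/(n\varepsilon^4)$. Lemma 3.1(a) then bounds $\mathrm{pv}$. Case (b) is the same, with a gap of order $\varepsilon^4$. In case (c), Lemma 3.3(c) gives $\rho^2=O_P(n^{-1/2}\varepsilon^{-1})=o_P(n^{-1/4})$, so Lemma 3.1(c) applies.

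For Remark 2, the percentile $p$-value has conditional mean $\mathrm{pv}$. Next, Lemma 3.1(a), together with (5) under $H_0$, gives $\mathbb E\{CI(g)-1+2/\pi\}^2\le C/n$. The simulated indices therefore have sample mean $1-2/\pi+O_P(n^{-1/2})$ and sample standard deviation $O_P(n^{-1/2})$. If $n\varepsilon^4\to\infty$ in (a), or $n\varepsilon^8\to\infty$ in (b), then $\sqrt n\{1-2/\pi-CI(\tilde p)\}\to\infty$ in probability. So the fitted $p$-value also tends to zero. ∎

### A.4. Two Lemmas for the Lower Bound

Let $A$ be a symmetric $n\times n$ matrix with fixed eigenvalues $a_1\le\dots\le a_n$ and Haar-distributed eigenvectors. Suppose $a_n-a_1\le Cn$. With $w$ uniform on the unit sphere, let
$$Z(b)=\mathbb E_we^{-bw^TAw/2},$$
which depends only on the eigenvalues. For fixed unit vectors $w,w'$ with $w^Tw'=t$, let
$$K(t)=\mathbb E_Ae^{-(w^TAw+w'^TAw')/2}/Z(1)^2.$$

**Lemma A.3.**

(a) $K$ is even and nondecreasing on $[0,1]$, and $K(1)\le CK(1-1/n)$. Its mean is one when $t$ is the inner product of two independent uniform unit vectors.

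(b) $K(t)\le CZ(1+t)Z(1-t)/Z(1)^2$.

(c) For large $n$, there is a concave function $F_0$ on $(0,\infty)$ with
$$F_0(b)-\log n\le\log\{b^{n/2}Z(b)\}\le F_0(b).$$

*Proof.* The matrix $ww^T+w'w'^T$ has eigenvalues $1\pm t$, and its other eigenvalues vanish. We may therefore fix $A$, take a uniform orthonormal pair $u_1,u_2$, and put $A_i=u_i^TAu_i$, to get
$$Z(1)^2K(t)=\mathbb E\exp\{-(1+t)A_1/2-(1-t)A_2/2\}. \tag{10}$$
This is even and convex in $t$, and its logarithmic derivative is at most $Cn$. The statement about the mean follows from the definition. This proves (a).

For (b), condition on $u_1$. A uniform unit vector can be written as $\xi u_1+\sqrt{1-\xi^2}u_2$, where $\xi$ is symmetric, independent of $u_2$, and $\mathbb E\xi^2=1/n$. For $0\le b\le2$, Jensen's inequality in $\xi$ gives
$$Z(b)\ge\mathbb E[e^{-b\{A_2+(A_1-A_2)/n\}/2}\mid u_1]\ge c\,\mathbb E[e^{-bA_2/2}\mid u_1].$$
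Substitute this in (10).

For (c), we use the angular Gaussian envelope of Kent, Ganeiber, and Mardia (2013). Let $z<a_1$, $B=b(A-zI)$, and $\zeta\sim N(0,I_n)$. The direction of $B^{-1/2}\zeta$ has density $\det(B)^{1/2}(w^TBw)^{-n/2}$ with respect to the uniform law. With $V=\|\zeta\|^2/\zeta^TB^{-1}\zeta$, it follows that
$$b^{n/2}Z(b)=e^{-bz/2}\det(A-zI)^{-1/2}\,\mathbb E[V^{n/2}e^{-V/2}].$$
The expectation is at most $(n/e)^{n/2}$. This gives the upper bound with the concave function
$$F_0(b)=\tfrac n2\log(n/e)+\tfrac12\inf_{z<a_1}\{-bz-\log\det(A-zI)\}.$$

For the lower bound, regard $V$ as a function of $y=b(a_1-z)$. Then $y\le V\le y\|\zeta\|^2/\zeta_1^2$ in the eigenbasis of $A$, and $\log V$ is 1-Lipschitz in $\log y$. With probability at least $1/2$, we thus have $V=n$ for some $y\in[1/n,n]$.

Cover this range by a grid of spacing $n^{-1/2}$ in $\log y$. At some deterministic grid point,
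$$\mathbb P\{|\log(V/n)|\le n^{-1/2}\}\ge c/(\sqrt n\log n).$$
On this event $V^{n/2}e^{-V/2}\ge e^{-1/2}(n/e)^{n/2}$. At that grid point the expectation is therefore at least $(n/e)^{n/2}/n$ for large $n$. ∎

**Lemma A.4.** Let $\nu\ge2$ and $0\le y<1$. Let $q_0\in[0,y]$ solve $(1-q_0)(1-q_0/\nu)=1-y$, and put
$$\Delta(y)=\frac{2y}{1+y}-2(1-y)\operatorname{artanh}y.$$
Then $q_0^2-\Delta(y)\ge y^2(1-y)/270$.

*Proof.* We have $y=q_0\{1+(1-q_0)/\nu\}$ and $1-q_0\le(1-y)/(1-y/2)$. Hence $q_0\ge y(2-y)/(3-2y)$.

Comparing power series gives $\operatorname{artanh}y\ge y+(y^3/3)/(1-3y^2/5)$, so
$$\Delta(y)\le\frac{4y^3(5-2y^2)}{3(1+y)(5-3y^2)}.$$
Subtracting,
$$q_0^2-\Delta(y)\ge y^2(1-y)\,\frac{(1-y)^2(60-23y^2)+2y^2}{3(1+y)(5-3y^2)(3-2y)^2}.$$
The numerator of the fraction is at least $1$, and its denominator is at most $270$. ∎

### A.5. Proof of Theorem 3.5

Put
$$\nu=\sqrt{d/n}\ge2,\quad k=d-n,\quad\theta_c=1+\nu,\quad\varepsilon=Hn^{-1/4}+n^{-3/10},\quad\theta=(1+\varepsilon)\theta_c.$$
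Then $n\varepsilon^4\to H^4$ and $n\varepsilon^3\ge n^{1/10}$. We take $n$ large throughout.

**Step 1: Two priors.** Let $u$ be uniform on the unit sphere of $\mathbb R^d$, let $r\sim\theta\chi_n^2$, and let $\Xi$ be a standard Gaussian $n\times d$ matrix. Let $w\in\mathbb R^n$ be a unit vector, take all four independent, and set
$$X=\sqrt r\,wu^T+\Xi(I-uu^T).$$

Under the law $Q$, $w$ is uniform on the sphere. Given $u$, the rows are then independent $N(0,I+(\theta-1)uu^T)$. Thus $Q$ is a mixture of null laws.

Under the law $P$, $w=\ell/\sqrt n$. Given $(u,r)$, this is the alternative with $\mu=\sqrt{r/n}\,u$ and $\Sigma=I-uu^T$. Its SNR is $r/n=\theta\{1+O_P(n^{-1/2})\}$, which exceeds $s_n$ with probability tending to one. Therefore
$$\mathbb E_Q\tau_n\le\alpha,\qquad\inf_{\Theta(s_n)}\mathbb E\tau_n\le\mathbb E_P\tau_n+o(1).$$

Both laws are invariant under right rotations of $X$. After averaging over them, we may assume that $\tau_n\in[0,1]$ is a function of
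$$G=XX^T=rww^T+W,$$
where $W$ is an $n\times n$ standard Wishart matrix with $d-1$ degrees of freedom.

**Step 2: An additional observation.** We reveal one more variable, which makes the likelihood an exponential of a quadratic form in $w$. Let $f$ be the density of $W$ and $a=w^TG^{-1}w$. Given $(r,w)$, the density of $G$ is
$$f(G-rww^T)=f(G)(1-ra)_+^{(k-2)/2}e^{r/2}.$$
Given $(G,r,w)$, draw $N\sim\mathrm{Poisson}\{(1-1/\theta)r/2\}$ and then $s\sim\chi^2_{n+2N}/a$.

In the joint density of $(r,G,N,s)$ given $w$, the factors $e^{-r/(2\theta)}$, $e^{r/2}$, and $e^{-(1-1/\theta)r/2}$ cancel. The remaining integral over $r$ is
$$\int_0^\infty r^{n/2+N-1}(1-ra)_+^{(k-2)/2}\,dr\ \propto\ a^{-n/2-N}.$$
It cancels the factor $a^{n/2+N}$ in the density of $s$. After summing over $N$, the density of $(G,s)$ given $w$ has the form
$$\varpi(s)f(G)e^{-w^TAw/2},\qquad A=sG^{-1},$$
for some function $\varpi$ of $s$ alone. With $Z$ as in Section A.4, the likelihood ratio of $(G,s)$ is
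$$L=dP/dQ=\mathbb E_\ell e^{-\ell^TA\ell/(2n)}/Z(1).$$

Let $\mathcal F$ be generated by $s$ and the eigenvalues of $G$. Under $Q$, the eigenvectors are Haar distributed given $\mathcal F$. Hence
$$\mathbb E_Q(L\mid\mathcal F)=1,\qquad\mathbb E_Q(L^2\mid\mathcal F)=\sum_t\beta_n(t)K(t), \tag{11}$$
where $\beta_n$ is the probability mass function of the mean of $n$ uniform signs. In particular, $P$ and $Q$ agree on $\mathcal F$.

**Step 3: A typical spectrum.** Recall that $1/(w^TW^{-1}w)\sim\chi_k^2$, and put $M(x)=\mathbb E\exp\{-x/(2\chi_k^2)\}$. Let $\omega=s/(n^2\theta_c^2\nu)$ and $\mathcal B=\{1/n,2/n,\dots,1\}\cup\{1+\varepsilon\}$. Let $E\in\mathcal F$ be the event that

- (i) $1\le\omega\le1+2\varepsilon$;
- (ii) the eigenvalues of $A$ lie in an interval of length $Cn$;
- (iii) $Z(b)/Z(1)\le n^2M(bs)/M(s)$ for all $b\in\mathcal B$.

We show that $Q(E)\to1$. By Sherman–Morrison, $1/a=r+1/(w^TW^{-1}w)$. Also $sa=n\theta\{1+O_P(n^{-1/2})\}$. Thus
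$$\omega=(1+\varepsilon)(1+\varepsilon/\nu)\{1+O_P(n^{-1/2})\},$$
which gives (i).

With probability tending to one, the square roots of the eigenvalues of $W$ lie within $1.5\sqrt n$ of $\sqrt d$ (Davidson and Szarek 2001, Theorem II.13), and $r\le3\sqrt{nd}$. The eigenvalues of $G^{-1}$ then lie in an interval of length $C\sqrt{nd}/d^2=C/(n\nu^3)$. Since $s\le Cn^2\nu^3$ under (i), we obtain (ii).

Finally, under $Q$ the density of $G$ given $s$ is $f(G)Z(1)/M(s)$. Hence $\mathbb E_Q\{Z(b)/Z(1)\mid s\}=M(bs)/M(s)$. Markov's inequality and a union bound give (iii).

In Steps 4–6 we work on $E$.

**Step 4: Bounds on $Z$.** For $0<b\le2$, define $q=q(b)<1$ by
$$(1-q)(1-q/\nu)=\omega b.$$
Up to a factor independent of $b$,
$$M(bs)=\int_0^\infty\exp\Big\{\frac k2\log y-\frac y2-\frac{bs}{2y}\Big\}\frac{dy}y.$$
The exponent has its maximum $m(b)$ where $y(y-k)=bs$, that is, at $y_b=k+n\theta_c(1-q)$. Since $n\theta_c\le k$ and $1-q\le3$, we have $k\le y_b\le4k$. At $y=y_be^v$, the exponent equals
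$$m(b)-\frac{y_b}2(e^v-1-v)-\frac{y_b-k}2(e^{-v}-1+v).$$
So the integral is within constant factors of $k^{-1/2}e^{m(b)}$.

Moreover, $m'(b)=-s/(2y_b)=-n\theta_c(1-q)/(2b)$, and $1-\theta_c(1-q)+\omega\nu b=q^2$. Define
$$F(b)=\log\{b^{n/2}Z(b)\}+n\omega\nu b/2.$$
Property (iii) now gives
$$F(b)-F(1)\le\frac n2\int_1^b\frac{q(x)^2}x\,dx+C\log n,\qquad b\in\mathcal B. \tag{12}$$

For $1\le x\le1+\varepsilon$, we have $|q(x)|\le\omega x-1\le4\varepsilon$. Thus $F(1+\varepsilon)-F(1)\le Cn\varepsilon^3$. By Lemma A.3(c), $F$ is within $\log n$ of a concave function. For $\varepsilon\le t\le1$, it follows that
$$F(1+t)-F(1)\le\frac t\varepsilon\{F(1+\varepsilon)-F(1)+\log n\}+\log n\le Cn\varepsilon^2t. \tag{13}$$

**Step 5: Large inner products.** Let $t\in[\varepsilon,1-1/n]$ be a multiple of $1/n$, and put $I(t)=\int_0^t\operatorname{artanh}y\,dy$. Chernoff's bound gives $\beta_n(t)\le e^{-nI(t)}$. By Lemma A.3(b),
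$$\log K(t)\le C+F(1+t)+F(1-t)-2F(1)-\tfrac n2\log(1-t^2).$$
Combining this with (12) at $b=1-t$ and with (13),
$$\log K(t)-nI(t)\le Cn\varepsilon^2t-\frac n2\int_0^t\frac{q(1-y)^2-\Delta(y)}{1-y}\,dy,$$
where $\Delta$ is defined in Lemma A.4.

The map $q\mapsto(1-q)(1-q/\nu)$ has derivative at most $-1/2$ on $q\le1$. By (i), the number $q_0$ of Lemma A.4 therefore satisfies $|q(1-y)-q_0|\le4\varepsilon(1-y)$. Hence $q(1-y)^2\ge q_0^2-8\varepsilon y(1-y)$, and that lemma gives
$$\log K(t)-nI(t)\le Cn\varepsilon^2t+2n\varepsilon t^2-nt^3/1620.$$
This is at most $-cnt^3$ for $t\ge t_0=C_1\varepsilon$, where $C_1$ is a large absolute constant.

For $t=1$, Lemma A.3(a) gives $\beta_n(1)K(1)\le Ce^{-nI(1-1/n)}K(1-1/n)$. By symmetry,
$$\sum_{|t|\ge t_0}\beta_n(t)K(t)\le Cne^{-cn\varepsilon^3}\to0. \tag{14}$$

**Step 6: Small inner products.** By Stirling's formula, uniformly over $|t|<t_0$,
$$\beta_n(t)\le(1+o(1))\sqrt{2/(\pi n)}\,e^{-nt^2/2}.$$
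To each support point $t\ge0$ attach the interval $[t,t+2/n)$, and to each support point $t<0$ attach $(t-2/n,t]$. These intervals are disjoint, and $K\ge K(t)$ on the interval attached to $t$.

The inner product of two independent uniform unit vectors has density $(1+o(1))\sqrt{n/(2\pi)}\,(1-x^2)^{(n-3)/2}$. On the interval attached to $t$, this is at least $(1-o(1))\sqrt{n/(2\pi)}\,e^{-nt^2/2-nt_0^4}$. Since $K$ has mean one under this density,
$$\sum_{|t|<t_0}\beta_n(t)K(t)\le(1+o(1))e^{nt_0^4}. \tag{15}$$

**Step 7: Conclusion.** The bounds (14) and (15) are uniform on $E$. With (11), they give
$$\mathbb E_Q\{(L-1)^2\mathbf1_E\}\le e^{C_1^4H^4}-1+o(1).$$
Since $P(E^c)=Q(E^c)\to0$ and $\mathbb E_Q\tau_n^2\le\alpha$, Cauchy–Schwarz yields
$$\mathbb E_P\tau_n\le\alpha+\mathbb E_Q\{\tau_n(L-1)\mathbf1_E\}+o(1)\le\alpha+\sqrt{\alpha(e^{C_1^4H^4}-1)}+o(1).\qquad∎$$

### A.6. Proof of Theorem 3.6

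For (a), use (2) and Theorem 3.4(a) with $\varepsilon=\min(h_nn^{-1/4},1/2)$. Reject when $\mathrm{pv}\le Ce^{-cn\varepsilon^4}$. Proposition 3.2 controls the Type I error.

For (b), if $h_n\not\to\infty$, then $h_n\le H$ along a subsequence for some $H\ge0$. A uniformly consistent sequence eventually has level $\alpha$ for every fixed $\alpha>0$. For small $\alpha$, Theorem 3.5 keeps its worst-case power below $1/2$ along that subsequence, a contradiction. If $\limsup h_n\le0$, apply Theorem 3.5 and let $H\downarrow0$.

For (c), take $\Sigma=\operatorname{diag}(0,1,\dots,1)$ and $\mu=\sqrt{s_n}\,e_1$. Then $T=1+\sqrt{(d-1)/n}\ge(1-n^{-1/2})(1+\sqrt{d/n})$. For large $n$, $\eta=s_n/T\le1-|h_n|n^{-1/4}/2$, so Theorem 3.4(c) applies. ∎
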